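# A SHORT PROOF OF THE BAHADUR REPRESENTATION FOR SHORT-RANGE DEPENDENT LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Wu's almost sure Bahadur representation for causal linear processes. The innovations are assumed to have a bounded Lipschitz density and a finite moment of some order $\alpha>0$, and the coefficients to satisfy $\sum_j|a_j|^{\min(\alpha/2,1)}<\infty$. At a quantile where the marginal density is positive, the remainder is $O[(n^{-1}\log\log n)^{3/4}]$. The proof rests on one exponential inequality with a random variance term. It also gives Kiefer's uniform rate over compact ranges of levels on which the density at the quantiles is bounded away from zero.

**1. Introduction.** Consider the causal linear process

$$X_i=\sum_{j=0}^\infty a_j\varepsilon_{i-j},\qquad a_0=1,\tag{1}$$

driven by independent and identically distributed (i.i.d.) innovations $\varepsilon_i$, $i\in\mathbb Z$. Write $F$ and $f$ for the distribution function and the density of $X_0$, and $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$. The population and sample quantiles at level $p\in(0,1)$ are

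$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \xi_{n,p}=\inf\{x:F_n(x)\ge p\}.$$

A Bahadur representation is a bound on the remainder $R_{n,p}$ in

$$\xi_{n,p}=\xi_p+\frac{p-F_n(\xi_p)}{f(\xi_p)}+R_{n,p}.\tag{2}$$

For independent observations the first such bound is due to Bahadur [1]. Kiefer [10, 11] determined the exact almost sure orders: $n^{-3/4}(\log\log n)^{3/4}$ at a fixed level, and $n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}$ uniformly in the level.

For linear processes, Hesse [8] obtained a representation with the loss of a power of $n$. Wu ([13], Theorem 1) reached Kiefer's pointwise order under a mild short-range dependence (SRD) condition. Kulik [12] combined Wu's method with blocking and Gaussian approximation to reach the uniform order under stronger assumptions. For a recent representation in probability, with applications to conformal prediction, see [16]. Our purpose is to give a simpler proof of Wu's theorem.

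The proof in [13] writes $F_n-F$ as a martingale plus a differentiable function. Freedman's inequality controls the oscillation of the martingale. A law of the iterated logarithm (LIL) for stationary sequences is then needed twice, once for $F_n(\xi_p)$ and once for the derivative of the differentiable part. This LIL, proved in [15], depends in turn on a martingale approximation with rates, a dyadic maximal inequality and the martingale LIL. It requires a tail condition on the coefficients, and without that condition a separate argument gives a weaker rate. One can remove the tail condition by substituting the later LIL of Cuny ([2], Theorem 2.10), but the proof then still rests on a substantial limit theorem.

Here one inequality, Lemma 1, replaces all of these ingredients. It bounds the centered number of observations in an interval, simultaneously for all sample sizes. Its variance term is the length of the interval, truncated at one, times a random quantity $V_n$. Since $V_n$ is the same for every interval, it takes no part in any union bound, and the ergodic theorem is enough to control it. Applied to a half-line, the inequality locates the sample quantile. Applied to short intervals, it bounds the remainder. The only outside tools are textbook facts, chiefly the ergodic theorem, backward martingale convergence and the maximal inequality for nonnegative supermartingales.

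Several of the individual devices are borrowed. The expansion into one martingale per lag goes back to Hannan [7], and a weighted $\mathcal L^2$ version is used for empirical processes in [14]. Our bound on the martingale differences is a pathwise form of Lemma 3 in [13], and the two-level grid comes from Lemma 5 there. The supermartingale is of the type used by Dzhaparidze and van Zanten [4]; see also [3, 5]. Combining exponential moments of dependent sums by convexity is an idea of Hoeffding [9]. Ergodic control of random variances is familiar from proofs of the LIL; compare [2, 6]. Our contribution is to assemble these into an inequality for the whole empirical measure that works at both scales.

We use the following notation. Let $\mathcal F_i=\sigma(\varepsilon_l:l\le i)$ and $\mathcal P_iY=\mathbb E(Y|\mathcal F_i)-\mathbb E(Y|\mathcal F_{i-1})$. A statement holds *eventually* if, with probability one, it holds for all large values of its index. We write $Y_n=O_{\rm a.s.}(y_n)$ if $\limsup_n|Y_n|/y_n<\infty$ almost surely. An *interval* is a set $I=(x,y]$ with $-\infty\le x\le y<\infty$, and $|I|$ is its length.

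Section 2 states the results and compares them with those of [12, 13]. Section 3 contains the proofs.

**2. SRD linear processes.** Suppose that $\varepsilon_0$ has distribution function $F_\varepsilon$ and a density $f_\varepsilon$ such that, for some $c\ge1$,

$$f_\varepsilon(x)\le c,\qquad |f_\varepsilon(x)-f_\varepsilon(y)|\le c|x-y|,\qquad x,y\in\mathbb R.\tag{3}$$

Suppose also that, for some $\alpha>0$,

$$\mathbb E|\varepsilon_0|^\alpha<\infty\quad\text{and}\quad\sum_{j=0}^\infty|a_j|^s<\infty,\qquad\text{where } s=\min(\alpha/2,1).\tag{4}$$

Then $\sum_j\mathbb E|a_j\varepsilon_{i-j}|^s<\infty$ with $s\le1$, so the series (1) converges absolutely almost surely. The density $f(x)=\mathbb Ef_\varepsilon(x-\sum_{j\ge1}a_j\varepsilon_{-j})$ inherits both bounds in (3). In particular, $F(\xi_p)=p$ and

$$|F(x+u)-F(x)-uf(x)|\le cu^2/2.\tag{5}$$

THEOREM 1. *Let $(X_i)$ be given by* (1)*, and suppose that* (3) *and* (4) *hold. Fix $p\in(0,1)$ with $f(\xi_p)>0$.*

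(i) *There is a nonrandom $C>0$ such that, with $\delta_n=C(\log\log n)^{1/2}/[f(\xi_p)\sqrt n]$, eventually*

$$F_n(\xi_p-\delta_n)<p<F_n(\xi_p+\delta_n)\quad\text{and}\quad|\xi_{n,p}-\xi_p|\le\delta_n.$$

(ii) *The remainder in* (2) *satisfies*

$$R_{n,p}=O_{\rm a.s.}[n^{-3/4}(\log\log n)^{3/4}].$$

REMARK 1. This contains both parts of Theorem 1 in [13], whose standing assumption $\sup_x[f_\varepsilon(x)+|f_\varepsilon'(x)|]<\infty$ implies (3).

Part (a) of that theorem has our conclusions. It assumes $\mathbb E|\varepsilon_0|^\alpha<\infty$ and $\sum_{j\ge n}|a_j|^{\min(\alpha/q,1)}=O(\log^{-1/q}n)$ for some $q>2$. These imply (4), because $a_j\to0$ and $\min(\alpha/q,1)\le s$.

Part (b) assumes (4). With $\ell_2(n)=(\log n)^{3/2}\log\log n$, it asserts (i) for the larger radius $C\ell_2(n)/[f(\xi_p)\sqrt n]$, and (ii) with the larger bound $n^{-3/4}[\ell_2(n)\log\log n]^{1/2}$. Since $F_n$ is nondecreasing, it also follows from our Theorem 1.

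The same lemmas give a uniform version.

THEOREM 2. *Let $(X_i)$ be given by* (1)*, and suppose that* (3) *and* (4) *hold. Let $0<p_0<p_1<1$ be such that $\inf_{p_0\le p\le p_1}f(\xi_p)>0$. Then*

$$\sup_{p_0\le p\le p_1}|\xi_{n,p}-\xi_p|=O_{\rm a.s.}[n^{-1/2}(\log\log n)^{1/2}]$$

*and*

$$\sup_{p_0\le p\le p_1}|R_{n,p}|=O_{\rm a.s.}[n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}].$$

REMARK 2. Theorem 2 in [13] also assumes that $f_\varepsilon''$ is bounded, and its rates are larger by powers of $\log n$; see Remark 6 there. Theorem 2.1 in [12] has our remainder rate. It requires finite variance, a bounded $f_\varepsilon''$ and a decay condition which, for $a_j=j^{-\kappa}$, means $\kappa>5/2$. When the variance is finite, (4) needs only $\kappa>1$. On the other hand, [12] also treats levels near $0$ and $1$, which we do not.

REMARK 3. Independent observations are a special case, so Kiefer's results show that neither remainder rate can be improved in general. We prove upper bounds only and do not identify the limiting constants.

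**3. Proofs of Theorems 1 and 2.** Conditions (3) and (4) are in force throughout this section. For an interval $I$ put

$$S_n(I)=\sum_{i=1}^n[\mathbf 1_{X_i\in I}-\mathbb P(X_i\in I)].$$

We bound $S_n(I)$ for one interval in Section 3.1 and for families of intervals in Section 3.2. In Section 3.3 we invert $F_n$.

3.1. *An exponential inequality.* Let $b_j=|a_j|^s$ and $B=\sum_{j\ge0}b_j$, and define

$$W_i=|\varepsilon_i|^s+\mathbb E|\varepsilon_0|^s,\qquad Z_i=c^2(1+W_i^2+\mathbb EW_0^2),\qquad V_n=\sum_{i=1}^n\sum_{j=0}^\infty b_jZ_{i-j}.$$

Since $2s\le\alpha$, we have $\mathbb EZ_0<\infty$. The inner sums in $V_n$ are a fixed function of the shifted i.i.d. sequence, so they are stationary and ergodic. By the ergodic theorem,

$$V_n/n\to v:=B\,\mathbb EZ_0<\infty\qquad\text{almost surely.}\tag{6}$$

LEMMA 1. *Let $I$ be an interval with $\min(|I|,1)\le h\le1$. For all $|\lambda|\le1$ and $t>0$,*

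$$\mathbb P\{\lambda S_n(I)>\lambda^2hV_n+2Bt\ \text{ for some }n\ge1\}\le2e^{-t}.$$

PROOF. *Step 1: expansion by lags.* Put $D_{ij}=\mathcal P_{i-j}\mathbf 1_{X_i\in I}$. By backward martingale convergence and Kolmogorov's zero–one law, $\mathbb P(X_i\in I|\mathcal F_{i-j})\to\mathbb P(X_i\in I)$ almost surely as $j\to\infty$. Telescoping gives

$$S_n(I)=\sum_{j=0}^\infty\sum_{i=1}^nD_{ij}.\tag{7}$$

We claim that

$$|D_{i0}|\le1,\qquad\mathbb E(D_{i0}^2|\mathcal F_{i-1})\le ch,\qquad|D_{ij}|\le ch\,b_jW_{i-j}\quad(j\ge1).\tag{8}$$

For $j\ge1$ let $\phi_j(z)=\mathbb P(z+\sum_{l=0}^{j-1}a_l\varepsilon_{-l}\in I)$. If $I=(x,y]$, then $\phi_1(z)=F_\varepsilon(y-z)-F_\varepsilon(x-z)$, so (3) gives $0\le\phi_1\le ch$ and $|\phi_1'|\le ch$. The first two bounds in (8) follow, because $D_{i0}$ is a conditionally centered indicator with success probability $\phi_1(X_i-\varepsilon_i)$.

Each $\phi_j$ is an average of translates of $\phi_1$, and therefore

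$$|\phi_j(z)-\phi_j(z')|\le ch\min(1,|z-z'|)\le ch|z-z'|^s.$$

With $Y=\sum_{l>j}a_l\varepsilon_{i-l}$, independence gives

$$D_{ij}=\int[\phi_j(Y+a_j\varepsilon_{i-j})-\phi_j(Y+a_ju)]f_\varepsilon(u)\,du.$$

The last bound in (8) now follows from $|\varepsilon_{i-j}-u|^s\le|\varepsilon_{i-j}|^s+|u|^s$. In particular, lags with $b_j=0$ contribute nothing, and we omit them.

*Step 2: one lag.* Fix $j$. The variables $d_i=\lambda D_{ij}/b_j$ are martingale differences for the filtration $(\mathcal F_{i-j})_i$. Let $\sigma_i^2=\mathbb E(d_i^2|\mathcal F_{i-j-1})$. By (8),

$$d_i^2\mathbf 1_{d_i>1}+\sigma_i^2\le\lambda^2hZ_{i-j}.\tag{9}$$

Indeed, for $j=0$ the first term vanishes and $\sigma_i^2\le\lambda^2ch$. For $j\ge1$ the left side is at most $\lambda^2c^2h^2(W_{i-j}^2+\mathbb EW_0^2)$.

Every real $x$ satisfies

$$\exp(x-x^2\mathbf 1_{x>1})\le1+x+x^2.$$

For $x\le1$ this is the usual quadratic bound on $e^x$, and for $x>1$ the left side is less than one. Together with (9), it gives

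$$\mathbb E[\exp(d_i-\lambda^2hZ_{i-j})|\mathcal F_{i-j-1}]\le(1+\sigma_i^2)e^{-\sigma_i^2}\le1.$$

Thus $\exp\sum_{i=1}^n(d_i-\lambda^2hZ_{i-j})$, $n\ge0$, is a nonnegative supermartingale starting at one. Such a process ever exceeds $e^u$ with probability at most $e^{-u}$ (Ville's inequality). Hence

$$T_j=\sup_{n\ge0}\sum_{i=1}^n\left(\frac{\lambda D_{ij}}{b_j}-\lambda^2hZ_{i-j}\right)\ge0$$

satisfies $\mathbb P(T_j>u)\le e^{-u}$ for $u>0$, and so $\mathbb Ee^{T_j/2}\le2$.

*Step 3: averaging the lags.* Let $T=\sum_j(b_j/B)T_j$. By convexity,

$$\mathbb Ee^{T/2}\le\sum_j(b_j/B)\,\mathbb Ee^{T_j/2}\le2,$$

so $\mathbb P(T>2t)\le2e^{-t}$. By (7), $\lambda S_n(I)-\lambda^2hV_n\le BT$ for every $n$. □

3.2. *Families of intervals.* Put $K=v+1+6B$ and

$$\Delta_k(I)=2^{-k}\max_{n\le2^k}|S_n(I)|.$$

In the next two lemmas the families and the numbers $N_k$, $h_k$ are nonrandom, and the hypotheses need only hold for large $k$.

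LEMMA 2. *Let $\mathcal I_k$ consist of at most $N_k$ intervals, each with $\min(|I|,1)\le h_k\le1$. Suppose that $N_k\ge k$ and $\log N_k\le2^kh_k$. Then eventually*

$$\max_{I\in\mathcal I_k}\Delta_k(I)\le K\sqrt{2^{-k}h_k\log N_k}.$$

PROOF. Apply Lemma 1 to each $I\in\mathcal I_k$, with $t=3\log N_k$ and $\lambda=\pm[\log N_k/(2^kh_k)]^{1/2}$. The exceptional probabilities add up to at most $4N_k^{-2}\le4k^{-2}$, which is summable. By (6), eventually $V_n\le V_{2^k}\le(v+1)2^k$ for all $n\le2^k$. The Borel–Cantelli lemma now shows that eventually, for all $I\in\mathcal I_k$ and $n\le2^k$,

$$|\lambda S_n(I)|\le\lambda^2h_k(v+1)2^k+6B\log N_k=K\log N_k.$$

Divide by $2^k|\lambda|$. □

Passing to all subintervals costs only a constant factor.

LEMMA 3. *Let $\mathcal J_k$ consist of at most $N_k$ intervals of length $h_k$, where $k\le N_k\le2^k$ and $3k^22^{-k}\le h_k\le1$. Then eventually every subinterval $I$ of a member of $\mathcal J_k$ satisfies*

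$$\Delta_k(I)\le2K\sqrt{2^{-k}h_k\log N_k}.$$

PROOF. Write $\rho=\sqrt{2^{-k}h_k}$. Cut each $J\in\mathcal J_k$ into $k$ equal blocks, and each block into $2^k$ equal cells. We apply Lemma 2 to two families.

(a) Unions of consecutive blocks of one $J$. There are at most $k^2N_k\le N_k^3$ of these, each of length at most $h_k$. Eventually they all satisfy $\Delta_k\le K\rho\sqrt{3\log N_k}$.

(b) Unions of consecutive cells of one block. There are at most $kN_k4^k\le e^{3k}$ of these, each of length at most $h_k/k$. Eventually they all satisfy $\Delta_k\le K\rho\sqrt3$.

Both applications are permitted, because $\log N_k^3\le3k\le2^kh_k/k$.

Any interval $I\subset J$ satisfies $I^-\subset I\subset I^+$, where $I^\pm$ are unions of consecutive cells of $J$, possibly empty, that differ by at most two cells. Since $f\le c$, we have $\mathbb P(X_0\in I^+\setminus I^-)\le2c2^{-k}$. Hence, for $n\le2^k$,

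$$S_n(I^-)-2c\le S_n(I)\le S_n(I^+)+2c.$$

Each of $I^\pm$ is a disjoint union of at most one interval of type (a) and at most two of type (b). Therefore

$$\Delta_k(I)\le K\rho\sqrt{3\log N_k}+2\sqrt3K\rho+2c2^{-k}.$$

The lemma follows, since $2^{-k}\le\rho$ and $N_k\to\infty$. □

3.3. *Proofs of the theorems.* Given $n$, define $k$ by $2^{k-1}<n\le2^k$, and put $r_k=\sqrt{2^{-k}\log k}$. For large $n$,

$$|S_n(I)|/n\le2\Delta_k(I)\quad\text{and}\quad r_k\le2\sqrt{(\log\log n)/n}.\tag{10}$$

PROOF OF THEOREM 1. Apply Lemma 2 to the single interval $(-\infty,\xi_p]$, with $h_k=1$ and $N_k=k$. Eventually

$$|F_n(\xi_p)-p|\le2Kr_k.\tag{11}$$

Let $w_k=3Kr_k/f(\xi_p)$. Apply Lemma 3 to the single interval $(\xi_p-w_k,\xi_p+w_k]$, with $h_k=2w_k$ and $N_k=k$. Together with (5), this gives

$$\eta_{n,p}:=\sup_{|u|\le w_k}|F_n(\xi_p+u)-F_n(\xi_p)-uf(\xi_p)|=O_{\rm a.s.}(w_k^{1/2}r_k+w_k^2)=O_{\rm a.s.}(r_k^{3/2}).\tag{12}$$

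Now set

$$u_\pm=\frac{p-F_n(\xi_p)\pm(\eta_{n,p}+1/n)}{f(\xi_p)}.$$

Eventually $\eta_{n,p}+1/n\le Kr_k$, so (11) gives $|u_\pm|\le w_k$. By the definition of $\eta_{n,p}$,

$$F_n(\xi_p+u_-)<p<F_n(\xi_p+u_+).\tag{13}$$

It follows that $u_-\le\xi_{n,p}-\xi_p\le u_+$, and hence

$$|\xi_{n,p}-\xi_p|\le w_k,\qquad|R_{n,p}|\le(\eta_{n,p}+1/n)/f(\xi_p).\tag{14}$$

With $C=6K$ we have $w_k\le\delta_n$ by (10). Thus (13), (14) and the monotonicity of $F_n$ prove (i). Part (ii) follows from (10), (12) and (14). □

PROOF OF THEOREM 2. Let $m=\inf_{p_0\le p\le p_1}f(\xi_p)$ and $x_0=\xi_{p_0}$, and fix an integer $L>\xi_{p_1}-x_0$. Apply Lemma 2 to $(-\infty,x_0]$, and Lemma 3 to the $L$ unit intervals that partition $(x_0,x_0+L]$, both with $h_k=1$ and $N_k=k$. Adding the bounds shows that eventually (11) holds for all $p\in[p_0,p_1]$, with $K$ replaced by $K'=(2L+1)K$.

Take $w_k=3K'r_k/m$ in the definition of $\eta_{n,p}$. For $p\in[p_0,p_1]$, the interval $(\xi_p-w_k,\xi_p+w_k]$ lies in one of

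$$(x_0+(l-1)w_k,\ x_0+(l+2)w_k],\qquad l=0,1,\ldots,\lfloor L/w_k\rfloor.$$

For large $k$ there are at most $2^k$ of these. Lemma 3, with $h_k=3w_k$ and $N_k=2^k$, and (5) give

$$\sup_{p_0\le p\le p_1}\eta_{n,p}=O_{\rm a.s.}\big(\sqrt{2^{-k}kw_k}+w_k^2\big)=O_{\rm a.s.}[n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}].$$

This rate is $o(r_k)$, so eventually $|u_\pm|\le w_k$ for all $p\in[p_0,p_1]$ at once. Then (13) and (14) hold for all these $p$, which proves both assertions. □
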